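\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\spnewtheorem{Algorithm}{Algorithm}{\bfseries}{\rmfamily}
\newcommand{\dw}{\mathrm{dw}}

\title{DAG-width of Control-Flow Graphs with Multi-Level Jumps and of Reducible Flow Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Biedl, Fischmeister and Kumar proved that control-flow graphs of structured programs have DAG-width at most three. In their model, \texttt{break} and \texttt{continue} refer only to the innermost loop. We remove this restriction. If jumps may refer to any of the $k$ innermost loops, then the largest possible DAG-width is exactly $2k+1$, and for fixed $k$ a decomposition within this bound is obtained from the program in linear time. For reducible flow graphs with $\ell\ge1$ loop headers, the largest possible DAG-width is exactly $\lfloor\log_2\ell\rfloor+2$. Finally, for every reducible flow graph on $n$ vertices we compute in polynomial time a DAG decomposition with $O(n^3)$ arcs whose width is less than six times the optimum, along with a robber strategy that certifies this ratio.
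\end{abstract}

\section{Introduction}

Many questions about a program can be answered by evaluating a $\mu$-calculus formula on its control-flow graph, which amounts to solving a parity game. Algorithms for this task can exploit a narrow decomposition of the graph. Obdr\v{z}\'alek~\cite{Obd03} used tree decompositions, and Thorup~\cite{Tho98} had shown that structured programs admit tree decompositions of constant width. Later algorithms~\cite{BDHKO12,FS13,BDK14} use \emph{DAG decompositions}, which take the directions of edges into account. Their cost depends on both the width and the size of the decomposition.

Good DAG decompositions are difficult to obtain in general. Computing the DAG-width is PSPACE-complete, and decompositions of optimal width may need superpolynomially many bags~\cite{AKR16}. A polynomial-time $O(\log^{3/2}n)$-approximation is known~\cite{KKK15}. For control-flow graphs of structured programs, Biedl, Fischmeister and Kumar~\cite{BFK15} proved a tight bound of $3$ and built a decomposition of linear size in linear time. Kumar~\cite{Kum15} obtained the same bound for Kelly-width. More recent work studies structured programs through pathwidth~\cite{CGL23} and graph grammars~\cite{CGHL26}.

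The theorem of~\cite{BFK15} requires every \texttt{break} and \texttt{continue} to refer to the innermost loop around it. Many goto-free programs do not meet this requirement: Java has labelled jumps, and Ada has exits from named loops. Both features make the treewidth unbounded~\cite{GMT02,BBS04}, although this by itself says nothing about DAG-width. The standard graph model for programs with arbitrary multi-level exits is the class of \emph{reducible flow graphs}~\cite{HU74,Ram88}.

\paragraph{Contribution}
We extend the theorem of~\cite{BFK15} in three steps. Let $G=(V,E)$ have $n$ vertices and DAG-width $\dw(G)$.
\begin{enumerate}
\item If jumps refer to the $k$ innermost loops, then $\dw(G)\le 2k+1$, and this is attained for every $k\ge1$. Given the loop structure, a decomposition with $O(n)$ arcs is found in $O(kn+|E|)$ time (Theorem~\ref{thm:levels}). The case $k=1$ contains the result of~\cite{BFK15} and also permits forward jumps into loops.
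\item If $G$ is a reducible flow graph with $\ell\ge1$ loop headers, then $\dw(G)\le\lfloor\log_2\ell\rfloor+2$, and this is attained for every $\ell$ (Theorem~\ref{thm:log}).
\item For every reducible flow graph we find, in $O(n^3|E|)$ time, an integer $s$, an obstruction that proves $\dw(G)\ge s+1$, and a decomposition of width at most $6s+5$ with $O(n^3)$ arcs (Theorem~\ref{thm:approx}).
\end{enumerate}
The third result needs the most work. Once the width is no longer bounded by a constant, a worst-case bound can be far from the width of a given program. Theorem~\ref{thm:approx} comes within a constant factor on each reducible flow graph, and its time and size bounds do not depend on the width. We know of no published constant-factor guarantee for this class.

\paragraph{Outline}
Section~\ref{sec:prelim} fixes the models and notation. Section~\ref{sec:robber} gives strategies for the robber, and hence all our lower bounds. The two worst-case upper bounds are proved in Section~\ref{sec:worst}, and the approximation algorithm follows in Section~\ref{sec:approx}. Section~\ref{sec:concl} lists open questions.

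\section{Preliminaries}
\label{sec:prelim}

Graphs are finite and directed. We discard self-loops and parallel edges, since they do not affect DAG-width. For $R\subseteq V$, let $N(R)$ be the set of vertices outside $R$ that have an in-neighbour in $R$. A set is \emph{rooted at} one of its vertices $v$ if all its vertices can be reached from $v$ without leaving the set.

\subsection{Control-Flow Graphs}

We write \texttt{break}~$i$ and \texttt{continue}~$i$ for the jumps to the exit and to the entry of the $i$-th innermost enclosing loop. The following definition lists the properties of such programs that we use.

\begin{definition}
\label{def:structured}
Let $k\ge1$. A digraph on $\{1,\dots,n\}$, in which $n$ is a sink, is \emph{$k$-structured} if it comes with a family of intervals $[h,x)$, $1\le h<x<n$, with the two properties below. We call $[h,x)$ a \emph{loop} with \emph{entry} $h$ and \emph{exit} $x$.
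\begin{enumerate}
\item For any two loops, the closed intervals $[h,x]$ and $[h',x']$ are disjoint, or one lies in the interior of the other.
\item Every edge $(v,w)$ satisfies one of the following:
\begin{itemize}
\item[(a)] $w=n$;
\item[(b)] $v<w$, and every loop containing $v$ contains $w$;
\item[(c)] $w$ is the entry or the exit of one of the $k$ innermost loops containing $v$.
\end{itemize}
\end{enumerate}
\end{definition}

Consider a program made of sequences, conditionals, loops, \texttt{return}, and jumps \texttt{break}~$i$ and \texttt{continue}~$i$ with $i\le k$. As in~\cite{BFK15}, give each loop an entry vertex and an exit vertex. Number the vertices in textual order, with the entry just before the loop body, the exit just after it, and \texttt{stop} last. The resulting control-flow graph is $k$-structured. In particular, the programs of~\cite{BFK15} give $1$-structured graphs.

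A \emph{flow graph} is a digraph with a root $r$ from which every vertex is reachable. A vertex $v$ \emph{dominates} $y$ if every path from $r$ to $y$ contains $v$. Let $D(v)$ be the set of vertices dominated by $v$, including $v$. Dominance is the ancestor relation of the \emph{dominator tree}, and the words child, ancestor and leaf always refer to this tree. An edge $(y,v)$ is \emph{backward} if $y\in D(v)$, and then $v$ is a \emph{(loop) header}. All other edges are \emph{forward}. A flow graph is \emph{reducible} if its forward edges form an acyclic graph~\cite{HU74}. In that case we fix a topological order of the forward edges and call its restriction to the children of a vertex the \emph{sibling order}.

We need the following standard facts.

\begin{lemma}
\label{lem:dom}
Let $v$ be a vertex of a flow graph.
\begin{itemize}
\item[(a)] Every edge entering $D(v)$ ends at $v$. If $c$ is a child of $v$, then all in-neighbours of $c$ lie in $D(v)$, and at least one lies in $D(v)\setminus D(c)$.
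\item[(b)] $D(v)$ is rooted at $v$, and so is $D(v)\setminus D(c)$ for every child $c$ of $v$.
\item[(c)] If the graph is reducible, $c\ne c'$ are children of $v$, and there is an edge from $D(c)$ to $D(c')$, then $c$ precedes $c'$ in the sibling order.
\end{itemize}
\end{lemma}
\begin{proof}
If $(y,z)$ is an edge with $y\notin D(v)$ and $z\neq v$, then $z$ can be reached from $r$ without $v$, so $z\notin D(v)$. Also, the predecessor of $c$ on a simple path from $r$ is not in $D(c)$. This gives (a).

By (a), a simple path from $r$ to $y\in D(v)$ stays in $D(v)$ after visiting $v$. If $y\notin D(c)$, we can choose the path to avoid $c$, and hence $D(c)$. This gives (b).

A simple path from $r$ has no backward edge, so each vertex of $D(c)$ is reachable from $c$ by forward edges. An edge from $D(c)$ to $D(c')$ ends at $c'$ and is forward. This gives (c).\qed
\end{proof}

\subsection{DAG-width}

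For nodes $i,j$ of a DAG, write $i\sqsubseteq j$ if there is a path from $i$ to $j$. A set $Y\subseteq V$ \emph{guards} $R\subseteq V$ if $N(R)\subseteq Y$.

\begin{definition}[\cite{BDHKO12}]
A \emph{DAG decomposition} of $G$ is a DAG with a bag $X_i\subseteq V$ at each node $i$ such that, with $X_{\sqsupseteq i}=\bigcup_{i\sqsubseteq j}X_j$:
\begin{enumerate}
\item the bags cover $V$;
\item $X_i\cap X_{i''}\subseteq X_{i'}$ whenever $i\sqsubseteq i'\sqsubseteq i''$;
\item $X_i\cap X_j$ guards $X_{\sqsupseteq j}\setminus X_i$ for every arc $(i,j)$, and $\emptyset$ guards $X_{\sqsupseteq i}$ for every source $i$.
\end{enumerate}
Its \emph{width} is the largest size of a bag. The \emph{DAG-width} $\dw(G)$ is the least width of a DAG decomposition.
\end{definition}

All our decompositions will be described in the following way.

\begin{definition}
A \emph{clearing scheme} for $G$ is a finite indexed family of non-empty subsets of $V$, called \emph{territories}, one of which is $V$. Each territory $R$ has a \emph{pivot} $p\in R$ and a list of territories, its \emph{successors}, such that
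\begin{itemize}
\item[(S1)] the union of the successors is $R\setminus\{p\}$, and
\item[(S2)] no successor $R'$ has an edge to $R\setminus(R'\cup\{p\})$.
\end{itemize}
\end{definition}

The next lemma is a form of the translation from monotone cop strategies to decompositions in~\cite{BDHKO12}.

\begin{lemma}
\label{lem:scheme}
Suppose that $|N(R)|\le\beta$ for all territories $R$ of a clearing scheme. Draw an arc from each territory to each of its successors, keep the part reachable from $V$, and give a territory $R$ with pivot $p$ the bag $X_R=N(R)\cup\{p\}$. This is a DAG decomposition of width at most $\beta+1$.
\end{lemma}
\begin{proof}
Territories shrink along arcs, so we have a DAG, and its only source is $V$. By (S2), every successor $R'$ of $R$ satisfies $N(R')\subseteq X_R$. Together with (S1), induction on $|R|$ gives
\[X_{\sqsupseteq R}=R\cup N(R).\]
Taking $R=V$ proves condition 1 and the condition on sources. For an arc $(R,R')$ we get $X_{\sqsupseteq R'}\setminus X_R=R'$, which is guarded by $N(R')\subseteq X_R\cap X_{R'}$.

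For condition 2, let $R\sqsubseteq R'\sqsubseteq R''$ with $R'\ne R$, and let $v\in X_R\cap X_{R''}$. Then $v\in R'\cup N(R')$. Since $X_R$ is disjoint from $R'$, we have $v\in N(R')\subseteq X_{R'}$.\qed
\end{proof}

\subsection{The Cops and Robber Game}

The robber picks a vertex while the set $X$ of cop positions is empty. In each round the cops announce a new set $X'$, and the robber runs along a directed path, possibly of length zero, that avoids $X\cap X'$. He is caught if he ends in $X'$. With $s$ cops, all these sets have size at most $s$. We use one direction of the game characterization of DAG-width.

\begin{theorem}[{\cite[Lemma 15 and Theorem 16]{BDHKO12}}]
\label{thm:game}
If $\dw(G)\le s$, then $s$ cops have a strategy that catches the robber on $G$.
\end{theorem}

\section{Robber Strategies on Flow Graphs}
\label{sec:robber}

Our robber waits in a region that contains no cop. When a cop is about to land there, he takes one of several disjoint routes to another such region.

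\begin{definition}
An \emph{escape system of order $s$} is a non-empty family of pairwise disjoint vertex sets, called \emph{dens}, each rooted at a specified vertex, with the following property. For every den $H$ there are dens $H_1,\dots,H_s$ and paths $P_1,\dots,P_s$, where $P_i$ leads from some $y_i\in H$ to the root of $H_i$, such that the $s$ \emph{routes} $(V(P_i)\setminus\{y_i\})\cup H_i$ are disjoint from each other and from $H$.
\end{definition}

When all dens are single vertices, this is a directed version of the hide-outs of Richerby and Thilikos~\cite{RT11}. Larger dens are needed here because control-flow graphs have small out-degrees.

\begin{lemma}
\label{lem:escape}
If $G$ has an escape system of order $s$, then $\dw(G)\ge s+1$.
\end{lemma}
\begin{proof}
The case $s=0$ is trivial. Against $s\ge1$ cops, the robber maintains that he is at the root of a den $H$ with $H\cap X=\emptyset$. If the announced set $X'$ misses $H$, he stays. Otherwise at most $s-1$ vertices of $X'$ lie outside $H$, so some route, say the $i$-th, misses $X'$. He runs to $y_i$ inside $H$, which misses $X$, and then follows $P_i$ to the root of $H_i$. He is never caught, and Theorem~\ref{thm:game} applies.\qed
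\end{proof}

Our first example adapts the binary trees with edges back to ancestors from~\cite{BDHKO12}. We use the loop exits to double the number of routes.

\begin{lemma}
\label{lem:lowlevels}
For every $k\ge1$ there is a goto-free program, with jumps only to the $k$ innermost loops, whose control-flow graph has DAG-width at least $2k+1$.
\end{lemma}
\begin{proof}
Let \texttt{*} stand for an arbitrary test, and define
\[
\begin{array}{l@{\;}l@{\quad}l}
B_0:&\multicolumn{2}{l}{\texttt{if(*) break 1; if(*) continue 1; }\dots\texttt{; if(*) break }k\texttt{; continue }k}\\[2pt]
B_d:&\texttt{while(*) \{if(*) }B_{d-1}\texttt{ else }B_{d-1}\texttt{\}; continue }k&(1\le d\le k),\\[2pt]
B_d:&\texttt{while(*) \{if(*) }B_{d-1}\texttt{ else }B_{d-1}\texttt{\}}&(k<d\le 2k).
\end{array}
\]
The program is $B_{2k}$. Each copy of $B_d$ lies in $2k-d$ loops, so all jumps are legal. The dens are the copies of $B_0$, each rooted at its first test.

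Fix a den $H$, and let $L_1\subset\dots\subset L_{2k}$ be the loops around it. The $d$-th route first goes to the entry of $L_d$. For $d\le k$ it does so by \texttt{continue}~$d$. For $d>k$ it takes \texttt{break}~$(d-k)$ to the exit of $L_{d-k}$, and then the \texttt{continue}~$k$ that follows this loop. From the entry of $L_d$ it passes the conditional of $L_d$, enters the copy of $B_{d-1}$ that does not contain $H$, and descends to a den inside that copy.

These $2k$ copies are pairwise disjoint. The remaining vertices of the routes lie outside all of them and outside $H$, and each is used by only one route. So we have an escape system of order $2k$.\qed
\end{proof}

\begin{lemma}
\label{lem:lowlog}
For every $\ell\ge1$ there is a reducible flow graph with exactly $\ell$ headers and DAG-width at least $\lfloor\log_2\ell\rfloor+2$.
\end{lemma}
\begin{proof}
Let $G_0$ be a single vertex. Form $G_m$ from two copies $F,F'$ of $G_{m-1}$, with roots $r,r'$, by adding an edge from every vertex of $F$ to $r'$ and from every vertex of $F'$ to $r$. The root of $G_m$ is $r$.

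A simple path from $r$ can enter $F'$ only at $r'$ and cannot leave it again. Hence dominance within each copy is unchanged. The new edges into $r$ are backward, and the new edges into $r'$ are forward. By induction, $G_m$ is reducible and has $2^{m-1}$ headers for $m\ge1$. Every vertex of $G_m$ has $m$ out-neighbours, so the single vertices form an escape system of order $m$.

Take $m=\lfloor\log_2\ell\rfloor+1$. Add $\ell-2^{m-1}$ disjoint $2$-cycles, each entered by one edge from $r$. The graph stays reducible, has $\ell$ headers, and keeps its escape system.\qed
\end{proof}

\section{Computing Decompositions of Optimal Worst-Case Width}
\label{sec:worst}

\subsection{Programs with Multi-Level Jumps}

Let $G$ be $k$-structured. As in~\cite{BFK15}, we occupy the exit of a loop before its entry. For $i\le x$ write $J(i,x)=[i,x)\cup\{n\}$. Keeping the sink $n$ in all territories means that it never has to be guarded. We treat $[0,n)$ as an additional outermost loop, which is not counted in Definition~\ref{def:structured}. The \emph{home} of a vertex $i<n$ is the innermost loop $[h,x)$ with $h<i<x$.

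\begin{Algorithm}[Clearing a $k$-structured graph]
\label{alg:levels}
Create the following territories.
\begin{enumerate}
\item For each vertex $i<n$ that is not an entry and has home $[h,x)$: the territory $J(i,x)$, with pivot $i$ and successor $J(i+1,x)$.
\item For each loop $[i,x')$ of $G$, where $i$ has home $[h,x)$: the territory $J(i,x)$, with pivot $x'$ and successors $J(i,x')$ and $J(x'+1,x)$.
\item For each loop $[i,x')$ of $G$: the territory $J(i,x')$, with pivot $i$ and successor $J(i+1,x')$.
\item The territory $\{n\}$, with pivot $n$ and no successor.
\end{enumerate}
\end{Algorithm}

One of the territories is $J(1,n)=V$. The first successor in step 2 is created in step 3. Every other successor $J(j,y)$ either equals $\{n\}$ or is created in step 1 or 2, because by the nesting condition the home of $j$ has exit $y$. Condition (S1) is immediate.

\begin{lemma}
\label{lem:levels}
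Algorithm~\ref{alg:levels} gives a clearing scheme with $|N(R)|\le2k$ for all territories $R$.
\end{lemma}
\begin{proof}
We have $N(\{n\})=\emptyset$. Any other territory has the form $R=J(i,x)$, where the loop $L=[h,x)$ is the home of $i$ or has entry $i$. Consider an edge $(v,w)$ with $v\in[i,x)$ and $w\notin R$. Edges of types (a) and (b) stay in $R$. So $w$ is the entry or exit of a loop $M$ of $G$ that is among the $k$ innermost loops containing $v$.

Suppose that $M$ is properly contained in $L$. Its exit is larger than $v\ge i$ and smaller than $x$. Its entry is at least $i$, by the choice of $L$. Then $w\in R$, a contradiction. Therefore $M\supseteq L$, and $M$ is among the $k$ innermost loops of $G$ that contain $L$. This proves $|N(R)|\le2k$.

Condition (S2) is in question only in step 2. By what we just proved, an edge leaving either successor ends at $x'$, or at the entry or exit of a loop of $G$ containing $[h,x)$. None of the latter vertices lies in $J(i,x)$.\qed
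\end{proof}

There are $O(n)$ territories, each with at most two successors, and each vertex is a pivot at most twice. We compute the sets $N(R)$ from the sinks of the scheme upwards: collect the out-neighbours of the pivot and the sets $N(R')$ of the successors, and discard the members of $R$. Membership in $R$ is tested in constant time. Lemmas~\ref{lem:scheme}, \ref{lem:lowlevels} and~\ref{lem:levels} now give our first result.

\begin{theorem}
\label{thm:levels}
Every $k$-structured graph has a DAG decomposition of width at most $2k+1$ with $O(n)$ nodes and arcs. Given the numbering and the loops, it can be computed in $O(kn+|E|)$ time. For every $k\ge1$, some goto-free program has a $k$-structured control-flow graph of DAG-width exactly $2k+1$.
\end{theorem}

\subsection{Reducible Flow Graphs}

Now let $G$ be a reducible flow graph with $\ell\ge1$ headers. We follow the known route from balanced separators through cycle rank to directed pathwidth; see Gruber~\cite{Gru12}. To match Lemma~\ref{lem:lowlog} exactly, we balance the number of headers. Call a strongly connected vertex set \emph{non-trivial} if it has at least two vertices.

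\begin{lemma}
\label{lem:centre}
Every non-trivial strongly connected set $C$ contains a header that dominates all of $C$. It also contains a vertex $c(C)$ such that every non-trivial strong component of $G[C\setminus\{c(C)\}]$ has at most half of the headers in $C$.
\end{lemma}
\begin{proof}
Let $a$ be the lowest common ancestor of $C$. If $a\notin C$, then $C$ is spread over the subtrees of at least two children of $a$, which contradicts Lemma~\ref{lem:dom}(c). So $a\in C$, and an edge from $C$ to $a$ shows that $a$ is a header.

Let $c$ be a deepest header in $C$ such that $D(c)$ contains more than half of the headers in $C$. Let $C'$ be a non-trivial strong component of $G[C\setminus\{c\}]$. If $C'$ misses $D(c)$, we are done. Otherwise $C'\subseteq D(c)\setminus\{c\}$ by Lemma~\ref{lem:dom}(a). The header in $C'$ that dominates $C'$ is then deeper than $c$, so it dominates at most half of the headers in $C$.\qed
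\end{proof}

\begin{Algorithm}[Listing a set $Y\subseteq V$]
\label{alg:log}
Go through the strong components $C$ of $G[Y]$ in topological order. If $C$ is a single vertex, output it. Otherwise output $c(C)$ and then list $C\setminus\{c(C)\}$ recursively.
\end{Algorithm}

Apply this to $V$. The non-empty suffixes of the list form a clearing scheme: the pivot of a suffix is its first vertex, and its successor is the next suffix, if there is one.

Let $(y,z)$ be an edge leaving a suffix $R$, so that $z$ is listed before $y$. Then $y$ and $z$ lie in one strong component of $G$. Let $C$ be the smallest component in the recursion that contains both. The components of $G[C\setminus\{c(C)\}]$ are listed topologically, so $z=c(C)$.

Thus $|N(R)|$ is at most the number of components in the recursion that meet both $R$ and its complement. These are intervals of the list that contain the first vertex of $R$, so they are nested. Each contains a header, and the number of headers at least halves from one to the next. Hence $|N(R)|\le\lfloor\log_2\ell\rfloor+1$. With Lemmas~\ref{lem:scheme} and~\ref{lem:lowlog} we obtain:

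\begin{theorem}
\label{thm:log}
For every $\ell\ge1$, the maximum DAG-width of a reducible flow graph with $\ell$ headers is exactly $\lfloor\log_2\ell\rfloor+2$. A decomposition within this bound, whose DAG is a path on $n$ nodes, can be computed in polynomial time.
\end{theorem}

\section{Computing a Near-Optimal Decomposition}
\label{sec:approx}

Throughout this section, $G$ is a reducible flow graph. We first search greedily for an escape system whose dens are dominator subtrees. The search also yields a nested family of small cuts. Moving the cops from one cut to the next is the difficult part, because the robber may run past the new cut before it is complete. We therefore trim the cuts so that they fit one linear order of $V$, and then sweep along that order.

\subsection{Finding an Escape System}

Let $U$ be a set of leaves and $b\in U$. Let $H(b,U)=D(v)$, where $v$ is the highest ancestor of $b$ (possibly $b$ itself) with $D(v)\cap U=\{b\}$. For fixed $U$ these sets are pairwise disjoint. Define
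\[\kappa(b,U)=\min\bigl\{|N(R)| \;:\; H(b,U)\subseteq R\subseteq V\setminus(U\setminus\{b\})\bigr\}.\]

\begin{Algorithm}[Ordering the leaves]
\label{alg:greedy}
Let $U$ be the set of all $\lambda$ leaves. For $t=\lambda,\dots,1$, choose $b_t\in U$ that minimizes $\kappa(b_t,U)$ and remove it from $U$. Let $s$ be the largest of these $\lambda$ minima.
\end{Algorithm}

This is the usual greedy procedure for degeneracy-type parameters (compare~\cite{RT11}), applied to subtrees that grow as leaves are removed.

\begin{lemma}
\label{lem:greedy}
$G$ has an escape system of order $s$.
\end{lemma}
\begin{proof}
Take $U$ from a round in which the minimum is $s$. The dens are the sets $H(b,U)$ for $b\in U$; they are rooted by Lemma~\ref{lem:dom}(b).

The number $\kappa(b,U)\ge s$ is the least size of a set outside $H(b,U)$ that meets all paths from $H(b,U)$ to $U\setminus\{b\}$. By Menger's theorem there are $s$ such paths that have only their first vertices in $H(b,U)$ and are otherwise disjoint. Cut each path at its first vertex in another den. By Lemma~\ref{lem:dom}(a) this vertex is the root of that den. So the paths reach distinct dens, and their inner vertices lie in no den. The resulting routes are disjoint.\qed
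\end{proof}

\subsection{Nested Cuts}

For $v\in V$, let $t(v)$ be the least $t$ with $b_t\in D(v)$. Every non-leaf $v$ has exactly one child $c$ with $t(c)=t(v)$, its \emph{heavy} child. All other vertices, including $r$, are \emph{light}.

Let $u$ be light. Call a set $R$ \emph{admissible for $u$} if it contains $D(u)$ and none of $b_1,\dots,b_{t(u)-1}$. Choose an admissible set $R_u$ with $|N(R_u)|$ minimum and, subject to this, $|R_u|$ minimum. Since $D(u)=H(b_{t(u)},\{b_1,\dots,b_{t(u)}\})$, Algorithm~\ref{alg:greedy} guarantees
\begin{equation}
\label{eq:cut}
|N(R_u)|\le s.
\end{equation}

The \emph{spine} of $u$ is the path $a_0,a_1,\dots,a_m$ in the dominator tree from $a_0=b_{t(u)}$ up to $a_m=r$. It passes through $u$. Its \emph{slabs} are
\[Z_0=\{a_0\},\qquad Z_j=D(a_j)\setminus D(a_{j-1})\quad(1\le j\le m).\]
They partition $V$, and we say that the vertices in $Z_j$ have \emph{level} $j$. For $j\ge1$, the slab $Z_j$ consists of $a_j$ and the sets $D(c)$ for the children $c\ne a_{j-1}$ of $a_j$. We call these sets $D(c)$ the \emph{branches} of the spine.

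\begin{lemma}
\label{lem:cuts}
Let $u$ be light, and let $D(c)$ be a branch of its spine that meets $R_u$. Then $D(c)\subseteq R_u$, $t(c)>t(u)$, the vertex $c$ is light, and $R_c\subseteq R_u$.
\end{lemma}
\begin{proof}
Suppose that $D(c)\not\subseteq R_u$. Then $c\notin D(u)$. Also $c$ is not an ancestor of $u$, as it is not on the spine. So $D(c)$ is disjoint from $D(u)$, and $R'=R_u\setminus D(c)$ is a smaller admissible set. By Lemma~\ref{lem:dom}(a),
\[N(R')\subseteq (N(R_u)\setminus D(c))\cup\{c\}.\]
If $c\notin R_u$, this gives $N(R')\subseteq N(R_u)$. If $c\in R_u$, then $N(R_u)$ meets $D(c)$ by Lemma~\ref{lem:dom}(b). In both cases $|N(R')|\le|N(R_u)|$, contrary to the choice of $R_u$. Hence $D(c)\subseteq R_u$.

Since $b_{t(c)}\in R_u$ and $a_0\notin D(c)$, we have $t(c)>t(u)$. The parent of $c$ is an ancestor of $a_0$, so its $t$-value is at most $t(u)$. Thus $c$ is light.

The last claim follows by uncrossing. The function $|N(R)|=|R\cup N(R)|-|R|$ is submodular, so
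\[|N(R_u\cap R_c)|+|N(R_u\cup R_c)|\le|N(R_u)|+|N(R_c)|.\]
The union is admissible for $u$ because $t(c)>t(u)$. Therefore $|N(R_u\cap R_c)|\le|N(R_c)|$. The intersection is admissible for $c$ because it contains $D(c)$. By the choice of $R_c$ it equals $R_c$.\qed
\end{proof}

\subsection{Trimming the Cuts}

Define a linear order $\prec$ on $V$ recursively. If $v$ has heavy child $c_0$ and light children $c_1,\dots,c_p$, in sibling order, then $D(v)$ is arranged as
\[D(c_0),\ v,\ D(c_1),\ \dots,\ D(c_p).\]
Every $D(v)$ is an interval of this order, and its first vertex is $b_{t(v)}$.

Fix a light vertex $u$, with spine $a_0,\dots,a_m$. A slab is \emph{full} if it is contained in $R_u$. By convention, $Z_{m+1}$ is not full. The spine vertex $a_j$ is \emph{blocked} if $Z_j$ or $Z_{j+1}$ is not full. We put
\[A_u=\{y\in R_u \;:\; y\succeq a_0,\ y\text{ is not a blocked spine vertex}\}.\]
By Lemma~\ref{lem:cuts}, a branch $D(c)$ with $c$ heavy misses $R_u$. Hence
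\begin{equation}
\label{eq:light}
\text{if $a_{j-1}$ is light, then $Z_j$ is not full}\qquad(1\le j\le m+1).
\end{equation}

\begin{lemma}
\label{lem:boundary}
We have $D(u)\setminus\{u\}\subseteq A_u$, $u\notin A_u$, and $|N(A_u)|\le3s+1$.
\end{lemma}
\begin{proof}
Let $u=a_p$. The slabs $Z_0,\dots,Z_p$ lie in $D(u)$ and so are full, while $Z_{p+1}$ is not full by~\eqref{eq:light}. Thus $u$ is the only blocked vertex in $D(u)$. As $a_0$ is the first vertex of $D(u)$, the first two claims follow.

Next let $(y,z)$ be an edge with $y\in A_u$ and $z\in R_u\setminus A_u$. We claim that $z$ is a blocked spine vertex. If not, then $z\prec a_0$. Let $j\ge1$ be the level of $z$. Then $z$ precedes the interval $D(a_{j-1})$ inside $D(a_j)$, so $a_{j-1}$ is light. By~\eqref{eq:light}, $a_j$ is blocked, so $z\ne a_j$. Hence $z$ lies in a branch $D(c)$ that precedes $D(a_{j-1})$, and $c$ is light by Lemma~\ref{lem:cuts}. Since $y\succeq a_0$, we have $y\notin D(c)$. Lemma~\ref{lem:dom}(a) now gives $z=c$ and $y\in D(a_j)$. But then $y$ lies in the subtree of a light child of $a_j$ that comes after $c$, which contradicts Lemma~\ref{lem:dom}(c).

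So every vertex of $N(A_u)$ is in $N(R_u)$ or is a blocked vertex in $R_u$. To count the latter, call a slab \emph{cut} if it meets $N(R_u)$. By~\eqref{eq:cut}, at most $s$ slabs are cut. Since $Z_j$ is rooted at $a_j$, it is cut whenever it is not full and $a_j\in R_u\cup N(R_u)$. A blocked vertex $a_j\in R_u$ is of one of two kinds.
\begin{itemize}
\item $Z_j$ is not full. Then $Z_j$ is cut, so this happens at most $s$ times.
\item $Z_j$ is the highest slab of a maximal run of consecutive full slabs. One run contains $Z_0$. Directly below any other run lies a slab $Z_i$ that is not full, with $Z_{i+1}$ full. By Lemma~\ref{lem:dom}(a), $a_i$ has an in-neighbour in $Z_{i+1}\subseteq R_u$, so $Z_i$ is cut. Hence there are at most $s+1$ runs.
\end{itemize}
In total, $|N(A_u)|\le s+s+(s+1)$.\qed
\end{proof}

Each branch is an interval of $\prec$ that avoids the spine. By Lemma~\ref{lem:cuts}, $A_u$ is therefore a disjoint union of single spine vertices and whole branches $D(c)$ with $c$ light. We call these the \emph{pieces} of $u$. The \emph{head} of a piece is the spine vertex or the vertex $c$, respectively. List the pieces as $I_1,\dots,I_q$ in the order $\prec$, and put
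\[W_i=I_i\cup\dots\cup I_q,\qquad W_{q+1}=\emptyset.\]
Every vertex of $A_u\cap Z_j$ with $j\ge1$ follows $a_0$, and hence follows the whole interval $D(a_{j-1})$. So the pieces are listed by non-decreasing level. Within level $j$, the vertex $a_j$ comes first if it is present, and the branches follow in sibling order.

\begin{lemma}
\label{lem:suffix}
If $I_i$ has level $j$, then every edge from $W_i$ to $A_u\setminus W_i$ ends at $a_j$ or $a_{j-1}$.
\end{lemma}
\begin{proof}
Let $(y,z)$ be such an edge. Then $y$ has level at least $j$. By Lemma~\ref{lem:dom}(a), $z$ is the head of a piece before $I_i$, say of level $j'\le j$.

If that piece is a branch, then $y\in D(a_{j'})$, so $y$ has level $j'$ and lies in a later branch of that level. This contradicts Lemma~\ref{lem:dom}(c). Hence $z=a_{j'}$, and $j'<m$ because $r$ is blocked. Now $y\in D(a_{j'+1})$, so $j\le j'+1$.\qed
\end{proof}

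The next lemma shows that the trimmed sets are still nested. Part (c) is the reason for blocking spine vertices.

\begin{lemma}
\label{lem:nested}
Let $I_i=D(w)$ be a piece of $u$ that is a branch.
\begin{itemize}
\item[(a)] $I_i\setminus\{w\}\subseteq A_w\subseteq W_i\setminus\{w\}$.
\item[(b)] Every piece of $u$ after $I_i$ is contained in $A_w$ or disjoint from it.
\item[(c)] If a piece after $I_i$ is a branch of level $j'$ and is disjoint from $A_w$, then $a_{j'},a_{j'-1}\notin A_w$.
\end{itemize}
\end{lemma}
\begin{proof}
Levels and the symbols $a_\ast$, $Z_\ast$ refer to the spine of $u$. Let $j$ be the level of $I_i$. By Lemma~\ref{lem:cuts}, $w$ is light, $t(w)>t(u)$, and $R_w\subseteq R_u$. Above $w$, the spine of $w$ continues with $a_j,\dots,a_m$. So $Z_{j+1},\dots,Z_m$ are slabs of both spines.

The vertex $a_j$ is blocked for $w$, by~\eqref{eq:light} applied to $w$. The set $D(a_{j-1})$ is a branch of the spine of $w$ with $t(a_{j-1})\le t(u)<t(w)$, so it misses $R_w$ by Lemma~\ref{lem:cuts}. Therefore
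\begin{equation}
\label{eq:low}
a_0,\dots,a_j\notin A_w.
\end{equation}
If $j'>j$ and $a_{j'}\in A_w$, then $Z_{j'}$ and $Z_{j'+1}$ are full for $w$, and hence for $u$. So $A_w$ contains no vertex that is blocked for $u$. Also $A_w\subseteq R_u$, and no vertex of $A_w$ precedes $I_i$. Thus $A_w\subseteq W_i$. The rest of (a) is Lemma~\ref{lem:boundary} for $w$.

Claim (b) is trivial for single vertices. A branch after $I_i$ is also a branch of the spine of $w$, and it follows $b_{t(w)}$. By Lemma~\ref{lem:cuts}, it is either contained in $A_w$ or disjoint from $R_w$. This proves (b).

In (c), the branch is therefore disjoint from $R_w$. If $j'=j$, use~\eqref{eq:low}. If $j'>j$, then $Z_{j'}$ is not full for $w$, so $a_{j'}$ and $a_{j'-1}$ are both blocked for $w$.\qed
\end{proof}

\subsection{Constructing the Decomposition}

Informally, the cops clear the pieces of $u$ in order. If the robber enters a branch $D(w)$, they continue the sweep but skip the pieces inside $A_w$. If he enters a branch outside $A_w$, that branch takes the place of $D(w)$. When the sweep ends, he is confined to the current set $A_w$, and a sweep through the pieces of $w$ begins.

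Formally, a \emph{state} is a triple $(u,w,i)$. Here $u$ is a light vertex with pieces $I_1,\dots,I_q$, we have $1\le i\le q+1$, and $w$ is either the head of a branch among $I_1,\dots,I_{i-1}$ or the symbol $\bot$. With $A_\bot=\emptyset$, put
\[Q(u,w,i)=A_w\cup W_i.\]
The state is \emph{proper} if $i\le q$ and $I_i\cap A_w=\emptyset$.

Every non-empty set $Q(u,w,i)$ also belongs to a proper state. Indeed, if $i\le q$ and the state is not proper, then $Q(u,w,i)=Q(u,w,i+1)$ by Lemma~\ref{lem:nested}(b). If $i=q+1$, then $Q(u,w,i)=A_w=Q(w,\bot,1)$, and $(w,\bot,1)$ is proper.

\begin{Algorithm}[Clearing a reducible flow graph]
\label{alg:main}
Create the following territories. Empty successors are omitted, and the others are represented by proper states as just described.
\begin{enumerate}
\item The territory $V$, with pivot $r$ and successor $Q(r,\bot,1)$.
\item For each proper state $(u,w,i)$, the territory $Q(u,w,i)$. Its pivot is the head $c$ of $I_i$. Its successors are $Q(u,w,i+1)$ and, if $I_i$ is a branch, $Q(u,c,i+1)$.
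\end{enumerate}
\end{Algorithm}

\begin{lemma}
\label{lem:main}
Algorithm~\ref{alg:main} gives a clearing scheme with $|N(Q)|\le6s+4$ for all territories $Q$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:boundary}, $Q(r,\bot,1)=A_r=V\setminus\{r\}$, so step 1 meets all requirements. Consider $Q=Q(u,w,i)$ in step 2, and let $j$ be the level of $I_i$.
\begin{enumerate}
\item \textbf{Condition (S1).} The state is proper, so the first successor is $Q\setminus I_i$. If $I_i$ is a spine vertex, this is $Q\setminus\{c\}$. If $I_i$ is a branch, the second successor is $A_c\cup W_{i+1}$, which equals $W_i\setminus\{c\}$ by Lemma~\ref{lem:nested}(a). The union of the two is again $Q\setminus\{c\}$.

\item \textbf{Condition (S2).} The first successor has no edge to $I_i\setminus\{c\}$, by Lemma~\ref{lem:dom}(a). For the second successor we must rule out edges from $W_i\setminus\{c\}$ to $A_w\setminus W_i$. This is trivial if $w=\bot$. Otherwise $A_w\subseteq A_u$ by Lemma~\ref{lem:nested}(a), so such an edge ends at $a_j$ or $a_{j-1}$ by Lemma~\ref{lem:suffix}. But $I_i$ is a branch that comes after $D(w)$ and misses $A_w$. By Lemma~\ref{lem:nested}(c), neither vertex is in $A_w$.

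\item \textbf{Size of $N(Q)$.} We have $N(Q)\subseteq N(A_w)\cup N(W_i)$. By Lemma~\ref{lem:suffix}, at most two vertices of $N(W_i)$ lie outside $N(A_u)$. Lemma~\ref{lem:boundary} gives $|N(Q)|\le2(3s+1)+2$.\qed
\end{enumerate}
\end{proof}

It remains to bound the cost. Algorithm~\ref{alg:greedy} evaluates $\kappa$ at most $n^2$ times. Each evaluation is a maximum-flow computation with unit vertex capacities and takes $O(n|E|)$ time by augmenting paths. These computations also provide the paths in Lemma~\ref{lem:greedy} and the sets $R_u$, which are the smallest source sides of minimum cuts. There are $O(n^3)$ states, each with at most two successors, and each bag and successor can be found in $O(|E|)$ time. The dominator tree, the order $\prec$ and the sets $A_u$ are computed within the same total bound. Lemmas~\ref{lem:scheme}, \ref{lem:escape}, \ref{lem:greedy} and~\ref{lem:main} combine to give our last result.

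\begin{theorem}
\label{thm:approx}
Given a reducible flow graph $G=(V,E)$ with $n\ge2$ vertices, one can compute in $O(n^3|E|)$ time an integer $s$, an escape system of order $s$, and a DAG decomposition of width at most $6s+5$ with $O(n^3)$ nodes and arcs. In particular,
\[s+1\le\dw(G)\le6s+5,\]
and the decomposition has width at most $6\,\dw(G)-1$.
\end{theorem}

\section{Conclusion}
\label{sec:concl}

The bound of $3$ from~\cite{BFK15} is the first case of the exact bound $2k+1$ for programs with $k$-level jumps. For reducible flow graphs, the worst case is exactly $\lfloor\log_2\ell\rfloor+2$. On each such graph, escape systems determine the DAG-width up to a factor of six, and a decomposition within this factor has polynomial size and can be found in polynomial time. These decompositions can serve as input to the model-checking and parity-game algorithms of~\cite{BDHKO12,FS13,BDK14}.

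We do not know whether the DAG-width of a reducible flow graph can be computed exactly in polynomial time, and we do not claim that the factor six is best possible. It would also be useful to bring the size of the decomposition in Theorem~\ref{thm:approx} down from cubic to near-linear. Finally, Theorems~\ref{thm:log} and~\ref{thm:approx} rely on reducibility. Do they extend to flow graphs in which every loop has a bounded number of entries?

\end{document}
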